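\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage{cite}
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{Fully distributed consensus of linear stochastic multi-agent systems on rooted digraphs at every almost sure or moment rate achievable by one agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines when, and how fast, identical linear agents with common multiplicative noise can reach consensus without knowing their network. The noise is state dependent and may be driven by any finite number of Brownian motions. On a fixed directed graph with a spanning tree, almost sure consensus at a given exponential rate is achievable if and only if a single agent can be stabilized almost surely at that rate by some nonanticipative input. The same holds for the $p$th moment, for every $p>0$, among trajectories whose running maxima have a finite $p$th moment. Each such rate is attained by one adaptive protocol that works for all these graphs. The protocol uses relative states, a common clock and distinct initial gains, which the agents may draw at random. No messages are exchanged, and the gains almost surely stop changing in finite time. Mean square stabilizability is not required. The protocol tracks a nonlinear virtual feedback, and an example shows that linear virtual feedback, even with a periodic gain, can be insufficient.
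\end{abstract}

\section{Introduction}
For deterministic linear multi-agent systems (MASs), the solvability of the consensus problem is well understood. Identical unstable agents that measure relative states can reach agreement exactly when one agent is stabilizable and the graph contains a spanning tree \cite{ren2005,ma2010}. The classical protocols, however, choose their coupling gain from the spectrum of the Laplacian matrix, which no agent can observe.

Adaptive gains remove this dependence. Fully distributed protocols were obtained for undirected graphs in \cite{li2013} and for directed leader--follower graphs in \cite{li2015}. In \cite{stoorvogel2026}, monotone adaptive gains were used to obtain approximate synchronization on general directed graphs under bounded disturbances. Thus, in the deterministic case, ignorance of the network places no further restriction on the agents.

For agents with multiplicative noise, Hou, Zong and He \cite{hou2026} posed the problem of fully distributed mean square (m.s.) and almost sure (a.s.) consensus on directed graphs. They considered one Brownian motion, proposed adaptive protocols based on a stochastic Riccati equation, and estimated exponential rates on undirected graphs. The earlier stochastic designs surveyed there concern undirected graphs and the m.s. sense. Their Riccati equation is solvable exactly when the agent is m.s. stabilizable, a property with a well developed theory \cite{willems1976,rami2000,lu2026}, and a.s. consensus is deduced under that assumption.

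Under multiplicative noise, however, there is a different notion of stability for each moment, and a.s. stability is the weakest of them \cite{khasminskii2012}. A controllable agent may fail to be m.s. stabilizable although its paths can be driven to zero arbitrarily fast (Section \ref{ex1}). The Riccati approach therefore leaves the basic question unanswered: \emph{for which agents is fully distributed a.s. consensus possible, and how much speed is lost by not knowing the graph?}

Two obstacles arise outside the m.s. setting. First, a stabilizable agent need not have a quadratic Lyapunov function or a constant stabilizing gain. All that is given is an input, possibly depending on the whole history of the noise, which the agents do not observe. Second, once this input is converted into a feedback, the feedback is in general nonlinear. In a network without a leader, the local errors satisfy a linear constraint, so the agents cannot all impose a nonlinear law on their own errors. One of them has to yield, and they cannot confer about which.

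The contributions of this work are as follows.

i) For any finite number of common Brownian motions, we prove that the consensus rates achievable by fully distributed protocols on fixed digraphs with a spanning tree are exactly the stabilization rates of one agent. They are also the rates achievable by a centralized controller that observes the noise. This holds in the a.s. sense and, under the integrability requirement of Definition \ref{def-decay}, for every moment (Theorem \ref{thm-main}). The agents need a common clock and distinct initial gains. To our knowledge, no such characterization was available in the a.s. sense, even for one Brownian motion and undirected graphs.

ii) We give a mechanism by which a leaderless network implements a nonlinear feedback without communication. The gains move on a sparse scale, so that the root with the smallest gain absorbs the constraint. Each gain is raised when the local error crosses an envelope whose decay rate is relaxed at every increase, and this makes the gains a.s. eventually constant.

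iii) We extend the equivalence to control-dependent noise, provided that neighbors also exchange their inputs (Theorem \ref{thm-D}). We also exhibit agents that reach a.s. consensus under our protocol although every protocol with a constant feedback matrix fails, and agents for which every periodic linear virtual feedback fails.

Section \ref{sec2} states the problem and the protocol. Section \ref{sec3} constructs the feedback for one agent, and Section \ref{sec4} proves the consensus theorems. Section \ref{sec5} contains three examples, and Section \ref{sec6} concludes.

\textbf{Notations:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\im H$ is the range of $H$, and $\mathbf 1$ is the vector of ones. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. Matrices acting on the agent index or on the state are applied to stacked vectors without writing the identity Kronecker factor. The filtered space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfies the usual conditions. The letter $M$ denotes a finite deterministic constant that may change from line to line. The Burkholder--Davis--Gundy (BDG) inequality and the standard moment bounds for Lipschitz stochastic equations \cite{mao2007} are used freely.

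\section{Problem Formulation}\label{sec2}
Let $\mathcal G$ be a fixed directed graph on $\mathcal V=\{1,\dots,N\}$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. There is an edge from $j$ to $i$ if $a_{ij}>0$. The Laplacian $\Lap$ is defined by $(\Lap s)_i=\sum_ja_{ij}(s_i-s_j)$. A \emph{root} is a node from which all nodes can be reached, so $\mathcal G$ contains a spanning tree exactly when it has a root. Connected undirected graphs are a special case.

The agents are
\begin{equation}\label{agent}
dx_i=(Ax_i+Bu_i)\,dt+\sum_{\alpha=1}^dC_\alpha x_i\,dw_\alpha,\qquad i\in\mathcal V,
\end{equation}
where $x_i\in\R^n$, $u_i\in\R^m$, the initial states are deterministic, and $w$ is a $d$-dimensional $\{\mathcal F_t\}$-Brownian motion. The model of \cite{hou2026} is the case $d=1$. Agent $i$ measures only
\[
\xi_i=\sum_{j}a_{ij}(x_i-x_j).
\]

We exclude the trivial case $B=0$. After a change of coordinates and the removal of redundant inputs, we may assume that $B=[0\ \ I_m]^\top$. Partition $A$ and $C_\alpha$ accordingly. Regarding the last $m$ states as a virtual input $v$ gives the \emph{reduced system}
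\begin{equation}\label{reduced}
dz=(A_{11}z+A_{12}v)\,dt+\sum_{\alpha=1}^d(C_{\alpha,11}z+C_{\alpha,12}v)\,dw_\alpha,\qquad z\in\R^{n-m}.
\end{equation}
An \emph{input} is any progressively measurable process that is a.s. locally integrable in the case of \eqref{agent}, and a.s. locally square integrable in the case of \eqref{reduced}.

\begin{definition}\label{def-decay}
Let $\gamma\ge0$. A continuous process $X$ belongs to $\mathscr D_{0,\gamma}$ if $e^{\gamma t}X(t)\to0$ a.s. For $p>0$, it belongs to $\mathscr D_{p,\gamma}$ if $\E\sup_{s\le t}|X(s)|^p<\infty$ for every $t$ and $\E|e^{\gamma t}X(t)|^p\to0$.
\end{definition}

\begin{definition}
Let $p,\gamma\ge0$. A system is \emph{$(p,\gamma)$-stabilizable} if, from every initial state, some input puts its state in $\mathscr D_{p,\gamma}$. The MAS \eqref{agent} reaches \emph{$(p,\gamma)$-consensus} if $x_i-x_j\in\mathscr D_{p,\gamma}$ for all $i,j$ and all initial states.
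\end{definition}

Thus a.s. and m.s. consensus correspond to $(p,\gamma)=(0,0)$ and $(2,0)$. The condition on the running maximum excludes doubling strategies. Each $\mathscr D_{p,\gamma}$ is a linear space.

The protocol is built from the following object, which involves only the agent model.

\begin{definition}\label{def-law}
Let $q>0$. A \emph{reference law of order $q$ and rate $\gamma$} consists of a step $h>0$, a period $T=Jh$ with $J\in\mathbb N$, and Borel maps $F_j:\R^{n-m}\times\R^{n-m}\to\R^m$, $0\le j<J$, with two properties.

(i) $F_{J-1}=0$ and, for some constant $L$,
\begin{equation}\label{lip}
|F_j(\zeta,z)|\le L|\zeta|,\qquad |F_j(\zeta,z)-F_j(\zeta,z')|\le L|z-z'|.
\end{equation}

(ii) The solution of \eqref{reduced} with $z(0)=\zeta$ and $v(t)=F_j(\zeta,z(jh))$ on $[jh,(j+1)h)$ satisfies
\begin{equation}\label{contract}
\E|z(T)|^q\le\frac\lambda8|\zeta|^q,\qquad \lambda:=e^{-q\gamma T}.
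\end{equation}
\end{definition}

Write $\xi_i=(z_i,y_i)$ with $y_i\in\R^m$, and let $\mathcal I_k=[kT,(k+1)T]$. Agent $i$ stores a fixed number $\theta_i\in[0,1)$ and an integer \emph{level} $\ell_i(k)$, with $\ell_i(0)=0$. For $t-kT\in[jh,(j+1)h)$, $0\le j<J$, it applies
\begin{equation}\label{protocol}
\begin{split}
u_i(t)&=-c_i(k)\big(y_i(t)-v_i(t)\big),\\
v_i(t)&=F_j\big(z_i(kT),z_i(kT+jh)\big),\qquad c_i(k)=e^{(\ell_i(k)+\theta_i)^2}.
\end{split}
\end{equation}
With $\lambda_\ell=\lambda(\ell+1)/(\ell+2)$, the level is updated by
\begin{equation}\label{level}
\ell_i(k+1)=\begin{cases}
\ell_i(k)+1,&\text{if }\ \max_{t\in\mathcal I_k}|\xi_i(t)|^q>(\lambda_{\ell_i(k)})^k\ \text{ and }\ \ell_i(k)<k^{1/3},\\
\ell_i(k),&\text{otherwise.}
\end{cases}
\end{equation}
Neither $N$ nor any bound on the weights or the spectrum of $\Lap$ is used. We will require the $\theta_i$, or equivalently the initial gains, to be distinct. This holds with probability one if the agents draw them independently and uniformly. In all statements below the $\theta_i$ are regarded as fixed.

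\section{Existence of a reference law for stabilizable stochastic systems}\label{sec3}
This section converts arbitrary stabilizing inputs into a sampled state feedback.

\begin{lemma}\label{lem-law}
Suppose that \eqref{reduced} is $(p,\gamma)$-stabilizable. Then there is a reference law of rate $\gamma$ and of some order $q>0$. If $p>0$, one can take $q=p$.
\end{lemma}

\begin{proof}
If $m=n$, take $F_j=0$. Assume that $m<n$.

Step 1: Contraction at a bounded stopping time. Take stabilized solutions starting from the standard basis vectors as the columns of a matrix $Z$, and their inputs as the columns of $Y$. Then $Z(0)=I$ and $Z\in\mathscr D_{p,\gamma}$. For each $\zeta$, the process $Z\zeta$ solves \eqref{reduced} with input $Y\zeta$. Put $\hat Z(t)=e^{\gamma t}Z(t)$ and $\tau_K=\inf\{t:\int_0^t|Y|^2ds\ge K\}$, so that $\tau_K\to\infty$ a.s. We find $q>0$, constants $S,K$ and a stopping time $\tau\le S\wedge\tau_K$ such that
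\begin{equation}\label{stop}
\E|\hat Z(\tau)|^q<1.
\end{equation}

If $p>0$, let $q=p$ and choose $S$ with $\E|\hat Z(S)|^q<1$. By dominated convergence, $\tau=S\wedge\tau_K$ satisfies \eqref{stop} for large $K$.

If $p=0$, then $\sup_t|\hat Z(t)|<\infty$ a.s. Choose $R>1$ such that $\tau'=\inf\{t:|\hat Z(t)|\ge R\}$ is finite with probability less than $1/2$, and define $q$ by $R^q=2$. Bounded convergence gives
\[
\lim_{S\to\infty}\lim_{K\to\infty}\E|\hat Z(S\wedge\tau_K\wedge\tau')|^q=2\,\mathbb P(\tau'<\infty)<1,
\]
and \eqref{stop} follows again.

Step 2: Sampling. Set $Y=0$ after $\tau$ and redefine $Z$ accordingly. This preserves \eqref{stop}, and now $\int_0^\infty|Y|^2ds\le K$. For $h\le1$, let $Y^h$ vanish on $[0,h)$ and equal $h^{-1}\int_{(j-1)h}^{jh}Yds$ on $[jh,(j+1)h)$, $j\ge1$. This is a bounded adapted input. The quantity $\int_0^\infty|Y^h-Y|^2ds$ is at most $4K$ and tends to zero a.s. as $h\to0$. Hence the corresponding solution $Z^h$ satisfies
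\[
\E\sup_{t\le S+1}|Z^h(t)-Z(t)|^{q\vee2}\to0.
\]
The index $\iota=\lfloor\tau/h\rfloor+1$ is an $\{\mathcal F_{jh}\}$-stopping time, $1\le\iota\le J_0:=\lfloor S/h\rfloor+1$, and $|\iota h-\tau|\le h$. We can therefore fix $h$ so small that
\begin{equation}\label{rho}
\rho:=\E|e^{\gamma\iota h}Z^h(\iota h)|^q<1.
\end{equation}

Step 3: Contraction at a deterministic time. For adapted inputs that are constant on the sampling intervals, the samples of \eqref{reduced} obey
\begin{equation}\label{discrete}
z^{j+1}=\Phi_jz^j+\Gamma_jv^j.
\end{equation}
Here $(\Phi_j,\Gamma_j)$ is independent of $\mathcal F_{jh}$ and has the law of a fixed pair $(\Phi,\Gamma)$ with finite moments of all orders. Define
\[
V_0(z)=|z|^q,\qquad Q_j(z,v)=\E V_j(\Phi z+\Gamma v),\qquad V_{j+1}(z)=\inf_{v\in\R^m}Q_j(z,v).
\]
By induction, $V_j$ is positively homogeneous of degree $q$ and $0\le V_j(z)\le(\E|\Phi|^q)^j|z|^q$. By the reverse Fatou lemma, $Q_j$ and $V_j$ are upper semicontinuous.

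For any bounded adapted input, $\{V_{j-i}(z^i)\}_{0\le i\le j}$ is a submartingale. Apply optional stopping at $\iota$, with the input $Y^h\zeta$ and $|\zeta|=1$. By \eqref{rho}, the numbers $\beta_j=e^{q\gamma jh}\sup_{|\zeta|=1}V_j(\zeta)$ satisfy
\[
\beta_j\le\rho\max_{1\le i\le J_0}\beta_{j-i},\qquad j\ge J_0.
\]
Hence $\beta_j\to0$.

Step 4: Lipschitz feedback. A \emph{regular policy} of length $j$ is a list of bounded Lipschitz maps $f_0,\dots,f_{j-1}$, used in \eqref{discrete} as $v^i=f_i(z^i)$. Its cost $W(z^0)=\E|z^j|^q$ is continuous and at most $M(1+|z^0|^q)$. We claim that if $\mu$ is a probability measure with finite $q$th moment and $\int V_jd\mu<b$, then some regular policy of length $j$ has $\int Wd\mu<b$.

The case $j=0$ is trivial. For $j\ge1$, upper semicontinuity allows the infimum defining $V_j$ to be taken over a countable dense set. Dominated convergence then gives a Borel map $f$ with finitely many values such that $\int Q_{j-1}(z,f(z))\,d\mu<b$. Let $\mu'$ be the law of $\Phi z+\Gamma f(z)$, where $z\sim\mu$ is independent of $(\Phi,\Gamma)$. Then $\int V_{j-1}d\mu'<b$. By induction, some regular policy of length $j-1$ has a cost $W'$ with
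\[
\int\E W'(\Phi z+\Gamma f(z))\,d\mu(z)<b.
\]
The map $f$ is a $\mu$-a.e. limit of uniformly bounded Lipschitz maps. Since $W'$ is continuous, dominated convergence shows that the inequality remains true for one of them. Placing this map first proves the claim.

Choose $J$ with $\beta_{J-1}e^{q\gamma h}\E|\Phi|^q<1/8$. For a unit vector $\zeta$, apply the claim with length $J-1$ to the point mass at $\zeta$, and append the zero map. This gives a regular policy of length $J$ whose cost is less than $\lambda/8$ at $\zeta$, and hence near $\zeta$. By compactness, the unit sphere has a finite Borel partition such that one policy serves each cell. If $(f_j)$ is the policy of the cell containing $\zeta/|\zeta|$, put
\[
F_j(\zeta,z)=|\zeta|f_j(z/|\zeta|),
\]
and put $F_j(0,z)=0$. There are finitely many policies, so \eqref{lip} holds. Scaling gives \eqref{contract}.
\end{proof}

\begin{remark}
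The passage from a.s. convergence to a small moment adapts an argument of Khasminskii for uncontrolled linear equations \cite{khasminskii2012}. Obtaining sampled feedback from open-loop controllability through a value function is in the spirit of \cite{clarke1997}. The maps $F_j$ may be discontinuous in $\zeta$. This causes no difficulty, because we only compare trajectories that start a period at the same point.
\end{remark}

\section{Fully distributed consensus control for stabilizable stochastic MASs}\label{sec4}
We first study one period with frozen gains, and then analyze the adaptation.

\subsection{Contraction over one period with the directed topology}
Let $\mathcal G$ contain a spanning tree. Denote the set of roots by $\mathcal V_l$ and the set of remaining nodes, called followers, by $\mathcal V_f$. Listing the roots first, we have
\[
\Lap=\begin{bmatrix}\Lap_{11}&0\\ \Lap_{21}&\Lap_{22}\end{bmatrix}.
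\]
We use the following standard facts \cite{ren2005,li2015}. The kernel of $\Lap$ is $\R\mathbf 1$, and $\Lap_{22}$ is nonsingular. The matrix $\Lap_{11}$ is the Laplacian of a strongly connected graph, and $\im\Lap_{11}=r^\perp$ for a vector $r$ with positive entries.

The first lemma gives a decay rate that does not depend on the ratios between the gains. Its proof is a discrete version of the logarithmic estimate used for Harnack inequalities \cite{moser1964}.

\begin{lemma}\label{lem-graph}
There are $M,\nu>0$, depending only on $\mathcal G$, with the following property. If $H\in\{\Lap,\Lap_{11},\Lap_{22}\}$ and $\Lambda=\operatorname{diag}\{c_i\}$ has the same size as $H$, with all $c_i\ge\kappa>0$, then
\[
|e^{-tH\Lambda}y|\le Me^{-\nu\kappa t}|y|,\qquad y\in\im H,\quad t\ge0.
\]
\end{lemma}

\begin{proof}
Consider $H=\Lap$ with $N\ge2$; the case $N=1$ is trivial. Along $\dot s=-\Lambda\Lap s$, the largest coordinate does not increase and the smallest does not decrease. Let $\underline a$ be the least positive weight, and put
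\[
R=2N+2\sum_{i,j}a_{ij},\qquad \epsilon=\tfrac14(\underline a/R)^{N-1},\qquad t_0=\kappa^{-1}\log(1+1/\epsilon).
\]
Suppose that $s(0)\in[0,1]^N$. The vectors with entries $g_i=s_i+\epsilon$ and $g_i'=1-s_i+\epsilon$ solve the same equation and stay in $[\epsilon,1+\epsilon]^N$. We have
\[
\frac1{c_i}\frac d{dt}\log g_i=\sum_ja_{ij}\Big(\frac{g_j}{g_i}-1\Big),
\]
and likewise for $g'$. Summing over $i$ and averaging over $[0,t_0]$ shows that, at some time in this interval,
\[
\sum_{i,j}a_{ij}\Big(\frac{g_j}{g_i}+\frac{g_j'}{g_i'}\Big)\le R.
\]
At that time, $g_i\ge(\underline a/R)g_j$ and $g_i'\ge(\underline a/R)g_j'$ for every edge from $j$ to $i$. At a root, one of $g$ and $g'$ is at least $1/2$. Following a spanning tree, we find that either all $g_i\ge2\epsilon$ or all $g_i'\ge2\epsilon$. In both cases $\max_is_i-\min_is_i\le1-\epsilon$.

By translation and scaling, $\max_is_i-\min_is_i$ contracts by the factor $1-\epsilon$ over every interval of length $t_0$. This seminorm is equivalent to $|\Lap s|$, and $e^{-t\Lap\Lambda}\Lap=\Lap e^{-t\Lambda\Lap}$. The assertion for $\Lap$ follows.

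The case $H=\Lap_{11}$ is the same assertion for the graph of roots. For $H=\Lap_{22}$, give the roots the gain $\kappa$. The vectors $(0,y)$ lie in $\im\Lap$ and form an invariant subspace, on which the full semigroup acts as $e^{-t\Lap_{22}\Lambda}$.
\end{proof}

Fix a nonempty block $\mathcal B\in\{\mathcal V_l,\mathcal V_f\}$, and let $H$ be the corresponding diagonal block of $\Lap$. For constant positive gains $c=(c_i)_{i\in\mathcal B}$ and $\Lambda=\operatorname{diag}\{c_i\}$, consider on $[0,T]$ the system
\begin{equation}\label{block}
\begin{split}
d\xi&=\big[A\xi+B\big(-H\Lambda(y-v)+f\big)\big]dt+\sum_\alpha C_\alpha\xi\,dw_\alpha,\\
v_i(t)&=F_j(z_i(0),z_i(jh)),\qquad t\in[jh,(j+1)h),
\end{split}
\end{equation}
where $\xi=(\xi_i)_{i\in\mathcal B}$ and $(F_j)$ is a reference law of order $q$. Write $\bar q=q\vee2$ and $\|X\|=(\E|X|^{\bar q})^{1/\bar q}$. We assume that $\xi(0)\in\im H$, and that the disturbance $f$ is progressively measurable with $f(t)\in\im H$ and $\|f(t)\|\le\phi$ for all $t$.

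If $\mathcal B=\mathcal V_l$, let $o$ be a root with the smallest gain and put $\mathcal B_c=\mathcal B\setminus\{o\}$. If $\mathcal B=\mathcal V_f$, put $\mathcal B_c=\mathcal B$. Define
\[
U_c(\xi)=\sum_{i\in\mathcal B_c}|\xi_i|^q.
\]
In the root block, $\xi\in\im H$ means $\sum_ir_i\xi_i=0$. Therefore, in both blocks,
\begin{equation}\label{equiv}
M^{-1}|\xi|^q\le U_c(\xi)\le M|\xi|^q,\qquad \xi\in\im H.
\end{equation}
Call $c$ \emph{$\kappa$-separated} if all $c_i\ge\kappa$ and, in the root block, also $c_i\ge\kappa c_o$ for $i\ne o$.

\begin{lemma}\label{lem-period}
There are constants $M$ and $\kappa$, independent of $c$, $\xi(0)$ and $f$, such that

(i) for all positive gains, $\sup_{t\le T}\|\xi(t)\|\le M(|\xi(0)|+\phi)$;

(ii) for $\kappa$-separated gains, $\E U_c(\xi(T))\le\frac\lambda4U_c(\xi(0))+M\phi^q$.
\end{lemma}

\begin{proof}
The solution stays in $\im H$. Indeed, in the root block $\sum_ir_i\xi_i$ solves the uncontrolled equation from the origin. Put $\Pi=I$ in the follower block, and
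\[
\Pi=I-\frac{\Lambda^{-1}\mathbf 1r^\top}{r^\top\Lambda^{-1}\mathbf 1}
\]
in the root block. Then $H\Lambda\Pi=H\Lambda$ and $\im\Pi=\im H$. In the root block, $r^\top\Lambda^{-1}\mathbf 1\ge r_o/c_o$ gives
\begin{equation}\label{proj}
|(\Pi v)_i-v_i|\le M\frac{c_o}{c_i}|v|.
\end{equation}
In particular, $|\Pi|\le M$ for all gains.

Let $P(t)=e^{-tH\Lambda}$, and let $v^j$ be the value of $v$ on the $j$th sampling interval. For $t\in[jh,(j+1)h]$,
\begin{equation}\label{voc}
\begin{split}
y(t)-\Pi v^j={}&P(t-jh)\big(y(jh)-\Pi v^j\big)+\int_{jh}^tP(t-s)(B^\top A\xi+f)\,ds\\
&+\sum_\alpha\int_{jh}^tP(t-s)B^\top C_\alpha\xi\,dw_\alpha.
\end{split}
\end{equation}
Here $P$ acts only on vectors in $\im H$, so Lemma \ref{lem-graph} applies. For fixed $t$, the BDG and Minkowski inequalities give $\|\int G\,dw_\alpha\|^2\le M\int\|G\|^2ds$. Moreover, $|v|\le L|\xi(0)|$ by \eqref{lip}, and the equation for $z$ contains no gain. With $b=|\xi(0)|+\phi$, we obtain
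\[
\|\xi(t)\|^2\le M\Big(\|\xi(jh)\|^2+b^2+\int_{jh}^t\|\xi(s)\|^2ds\Big).
\]
Gronwall's inequality on the $J$ successive intervals proves (i).

Now let $c$ be $\kappa$-separated with $\kappa\ge1$. In what follows, $M$ does not depend on $\kappa$. Insert (i) and the exponential bound on $P$ into \eqref{voc}, and use \eqref{proj}. For $i\in\mathcal B_c$ this gives
\begin{equation}\label{track}
\|y_i(t)-v_i^j\|\le Mb\big(e^{-\nu\kappa(t-jh)}+\kappa^{-1/2}\big),\qquad t\in[jh,(j+1)h].
\end{equation}
Consequently $\int_0^T\|y_i-v_i\|^2dt\le Mb^2/\kappa$. Since $v^{J-1}=0$, we also have $\|y_i(T)\|\le Mb\kappa^{-1/2}$.

The process $z_i$ solves \eqref{reduced} with input $y_i$. Let $z_i^*$ solve \eqref{reduced} under the reference law, with the same noise and with $z_i^*(0)=z_i(0)$. By \eqref{lip}, the function $\Delta(t)=\sup_{s\le t}\|z_i(s)-z_i^*(s)\|^2$ satisfies
\[
\Delta(t)\le M\int_0^t\big(\Delta(s)+\|y_i(s)-v_i(s)\|^2\big)ds.
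\]
Hence $\Delta(T)\le Mb^2/\kappa$, and
\[
\|\xi_i(T)-(z_i^*(T),0)\|\le Mb\kappa^{-1/2},\qquad i\in\mathcal B_c.
\]
Using $|X+X'|^q\le\frac32|X|^q+M|X'|^q$ together with \eqref{contract} and \eqref{equiv}, we conclude that
\[
\E U_c(\xi(T))\le\frac{3\lambda}{16}U_c(\xi(0))+M\kappa^{-q/2}\big(U_c(\xi(0))+\phi^q\big).
\]
A sufficiently large $\kappa$ gives (ii).
\end{proof}

\begin{remark}
The references generally violate the constraint $\sum_ir_iy_i=0$, so the roots cannot all track them. By \eqref{proj}, the discrepancy is shared in inverse proportion to the gains. For separated gains it falls almost entirely on $o$, whose error is a linear combination of the others and needs no control of its own. Thus $o$ serves as a leader, although no agent knows who the leader is. Breaking symmetry by random labels is classical in distributed computing \cite{itai1990}; here the labels are never transmitted. High-gain tracking of a virtual input goes back at least to \cite{young1977}.
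\end{remark}

\subsection{Necessary and sufficient condition for fully distributed consensus}

\begin{theorem}\label{thm-main}
Let $p\ge0$ and $\gamma\ge0$. The following statements are equivalent.

(I) For some $N\ge2$, the MAS \eqref{agent} reaches $(p,\gamma)$-consensus under some choice of inputs, which may depend on all states and on the past of the noise.

(II) A single agent \eqref{agent} is $(p,\gamma)$-stabilizable.

(III) The reduced system \eqref{reduced} is $(p,\gamma)$-stabilizable.

(IV) There is a reference law, depending only on the agent model, $p$ and $\gamma$, with which the protocol \eqref{protocol}--\eqref{level} achieves $(p,\gamma)$-consensus for every $N$, every directed graph containing a spanning tree, and all distinct $\theta_1,\dots,\theta_N\in[0,1)$.

Moreover, for any reference law of order $q$ and rate $\gamma$, and for any such graph and $\theta_i$, the closed loop has a unique global solution, the gains are a.s. eventually constant, and all $x_i-x_j$ and $u_i$ belong to $\mathscr D_{0,\gamma}\cap\mathscr D_{q,\gamma}$.
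\end{theorem}

\begin{proof}
The difference $x_1-x_2$ solves the agent equation with input $u_1-u_2$, so (I) implies (II). Taking the last $m$ states as the input $v$ shows that (II) implies (III). Clearly (IV) implies (I). By Lemma \ref{lem-law}, the implication from (III) to (IV) follows from the last assertion of the theorem, which we now prove. Constants may depend on the graph and on the $\theta_i$, but not on $k$.

Step 1: Existence and uniqueness. By \eqref{level},
\begin{equation}\label{cap}
\ell_i(k)\le k^{1/3}+1,\qquad 1\le c_i(k)\le\bar c_k:=e^{(k^{1/3}+2)^2}=e^{o(k)}.
\end{equation}
On each sampling interval, the closed loop is an affine equation whose coefficients are known at the left endpoint. Induction over these intervals, with \eqref{lip} and \eqref{cap}, gives a unique global solution. Its maximum over any bounded interval has finite moments of all orders. The measurements satisfy
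\begin{equation}\label{xi}
d\xi_i=\big(A\xi_i+B(\Lap u)_i\big)dt+\sum_\alpha C_\alpha\xi_i\,dw_\alpha.
\end{equation}

Write $\xi=(\xi_l,\xi_f)$ and $u=(u_l,u_f)$ according to the two blocks. On $\mathcal I_k$, each block solves \eqref{block} with gains $c(k)$ and disturbance $f^0$, where $f^0=0$ for the roots and $f^0=\Lap_{21}u_l$ for the followers. The range conditions hold because $\xi_l=\Lap_{11}x_l$ and $\Lap_{22}$ is nonsingular. The gains and the initial state of the period are $\mathcal F_{kT}$-measurable, so Lemma \ref{lem-period} applies with $\E_k=\E[\,\cdot\mid\mathcal F_{kT}]$ in place of $\E$. Part (i) for the roots gives $\E_k|f^0(t)|^{\bar q}\le\phi_k^{\bar q}$ on $\mathcal I_k$, where
\begin{equation}\label{phi}
\phi_k=0\ \text{ for the roots},\qquad \phi_k=M\bar c_k|\xi_l(kT)|\ \text{ for the followers}.
\end{equation}

Step 2: Comparison with separated gains. Let $\vartheta>0$ be the least distance from a difference $\theta_i-\theta_j$, $i\ne j$, to the integers. If two agents have levels at least $\ell$, the larger of their gains exceeds the smaller by a factor of at least $e^{2\ell\vartheta}$. Hence there is an integer $\ell_*\ge1$ such that the auxiliary gains
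\[
\tilde c_i(k)=e^{((\ell_i(k)\vee\ell_*)+\theta_i)^2}
\]
always satisfy the separation condition of Lemma \ref{lem-period}(ii) in both blocks. Put $\lambda_*=\lambda_{\ell_*-1}$, so that
\begin{equation}\label{order}
\lambda/2\le\lambda_*<\lambda_{\ell_*}<\lambda.
\end{equation}

Fix a block $\mathcal B$ and $k\ge\ell_*^3$. On $\mathcal I_k$, the block also solves \eqref{block} with gains $\tilde c(k)$ and disturbance $f^0+Hg$, where
\[
g_i=\big(\tilde c_i(k)-c_i(k)\big)(y_i-v_i).
\]
Only agents with $\ell_i(k)<\ell_*$ contribute to $g$. For them, $0\le\tilde c_i(k)-c_i(k)\le e^{(\ell_*+1)^2}$, and the condition $\ell_i(k)<k^{1/3}$ holds.

Let $\Omega_k$ be the event that no level in $\mathcal B$ changes at the end of $\mathcal I_k$. On $\Omega_k$, each contributing agent has $|\xi_i|^q\le\lambda_*^k$ throughout $\mathcal I_k$. By \eqref{lip}, there is therefore a constant $M_1$ such that $|g|\le M_1\lambda_*^{k/q}$ throughout the period on $\Omega_k$.

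Let $\hat g$ equal $g$ before the first time in $\mathcal I_k$ at which this bound fails, and zero from then on. Let $\hat\xi$ solve \eqref{block} on $\mathcal I_k$ from $\xi_{\mathcal B}(kT)$, with gains $\tilde c(k)$ and disturbance $f^0+H\hat g$. By uniqueness, $\hat\xi=\xi_{\mathcal B}$ up to that stopping time, and hence on all of $\mathcal I_k$ when $\Omega_k$ occurs. Also, the gains $\tilde c(k+1)$ and $\tilde c(k)$ of the block agree on $\Omega_k$. With $U_k=U_{\tilde c(k)}(\xi_{\mathcal B}(kT))$, Lemma \ref{lem-period}(ii) applied to $\hat\xi$ yields
\begin{equation}\label{good}
\E_k[U_{k+1}1_{\Omega_k}]\le\frac\lambda4U_k+M(\lambda_*^k+\phi_k^q).
\end{equation}
Lemma \ref{lem-period}(i) for the actual gains, together with \eqref{equiv}, gives a constant $M_2\ge1$ such that
\begin{equation}\label{bad}
\E_kU_{k+1}\le M_2(U_k+\phi_k^q).
\end{equation}

Step 3: Decay at the ends of the periods. Choose the Lyapunov sequence
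\[
\Psi_k=\Theta^{-n_k}U_k,\qquad n_k=\sum_{i\in\mathcal B}\ell_i(k),\qquad \Theta=4M_2/\lambda.
\]
Outside $\Omega_k$ we have $n_{k+1}\ge n_k+1$. Thus \eqref{good} and \eqref{bad} give
\begin{equation}\label{lyap}
\E_k\Psi_{k+1}\le\Theta^{-n_k}\E_k[U_{k+1}1_{\Omega_k}]+\Theta^{-n_k-1}\E_kU_{k+1}
\le\frac\lambda2\Psi_k+M(\lambda_*^k+\phi_k^q).
\end{equation}
By \eqref{cap}, $\Theta^{n_k}\le\Theta^{N(k^{1/3}+1)}=e^{o(k)}$ surely.

For the roots, $\phi_k=0$. Taking expectations in \eqref{lyap} and using \eqref{order} gives $\E|\xi_l(kT)|^q\le e^{o(k)}\lambda_*^k$. For the followers, \eqref{phi} then gives $\E\phi_k^q\le e^{o(k)}\lambda_*^k$, and \eqref{lyap} gives the same bound for $\xi_f$. Therefore
\[
\E|\xi(kT)|^q\le e^{o(k)}\lambda_*^k.
\]

Step 4: Consensus and termination of the adaptation. By Lemma \ref{lem-period}(i) and \eqref{phi}, we have $\E_k|\xi(t)|^{\bar q}\le(M\bar c_k|\xi(kT)|)^{\bar q}$ for $t\in\mathcal I_k$. Integrating \eqref{xi} and using the BDG inequality gives
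\[
\E_k\max_{\mathcal I_k}|\xi|^{\bar q}\le\big(M\bar c_k^2|\xi(kT)|\big)^{\bar q}.
\]
During period $k$, we also have $|u|\le M\bar c_k\max_{\mathcal I_k}|\xi|$. By Jensen's inequality and Step 3,
\begin{equation}\label{final}
\E\sup_{kT\le t<(k+1)T}\big(|\xi(t)|^q+|u(t)|^q\big)\le e^{o(k)}\lambda_*^k.
\end{equation}
By \eqref{order}, Markov's inequality and the Borel--Cantelli lemma, the supremum in \eqref{final} is a.s. at most $(\lambda_{\ell_*})^k$ for all large $k$. Since $\lambda_{\ell_*}<\lambda=e^{-q\gamma T}$, both $\xi$ and $u$ belong to $\mathscr D_{0,\gamma}\cap\mathscr D_{q,\gamma}$. So does $x_i-x_j$, because $\ker\Lap=\R\mathbf 1$ implies $|x_i-x_j|\le M|\xi|$.

Finally, for all large $k$, no agent whose level is at least $\ell_*$ crosses its envelope in \eqref{level}. Every level is therefore bounded. Being a nondecreasing sequence of integers, it is eventually constant.
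\end{proof}

\begin{remark}
The spanning tree cannot be dispensed with, unless the uncontrolled agent already decays at the required rate. Without one, there are two disjoint nonempty groups of agents that measure nothing outside themselves. Add a vector $x_0$ to all initial states in one group. Under any well-posed protocol in which agent $i$ uses only $\xi_i$, the inputs in both groups are unchanged. The difference between the groups changes by the uncontrolled solution from $x_0$, which must then belong to $\mathscr D_{p,\gamma}$.
\end{remark}

\begin{remark}
For $d=1$ and $(p,\gamma)=(2,0)$, Theorem \ref{thm-main} gives, with a different protocol, the m.s. and a.s. consensus asserted in \cite[Section IV-A]{hou2026}. We do not use the argument given there. Its Lyapunov functions $V$ are strictly convex in $\sigma_i=\xi_i^\top P\xi_i$, where $P$ solves the Riccati equation, and the displayed generators omit the nonnegative It\^o term $2\sum_i(\partial^2V/\partial\sigma_i^2)(\xi_i^\top PC\xi_i)^2$.
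\end{remark}

\begin{remark}
Switching a gain when a bound is violated is a classical device of adaptive control \cite{fu1986}. Two features of \eqref{level} matter here. The cap $k^{1/3}$ makes the total cost of changing the leader subexponential. The strict increase of $\lambda_\ell$ ensures that the disturbance caused by agents that remain at low levels decays faster than the envelopes of the agents at high levels.
\end{remark}

The reduced system is a general linear It\^o system with control-dependent noise. This leads to a result for the agents
\begin{equation}\label{agentD}
dx_i=(Ax_i+Bu_i)\,dt+\sum_{\alpha=1}^d(C_\alpha x_i+D_\alpha u_i)\,dw_\alpha,
\end{equation}
whose inputs are required to be a.s. locally square integrable.

\begin{theorem}\label{thm-D}
Let $p,\gamma\ge0$. If $N\ge2$ agents \eqref{agentD} reach $(p,\gamma)$-consensus under some inputs, then a single agent is $(p,\gamma)$-stabilizable. Conversely, suppose that a single agent is $(p,\gamma)$-stabilizable, and that agent $i$ receives $\sum_ja_{ij}(u_i-u_j)$ as well as $\xi_i$. Then one protocol, using a common clock and distinct $\theta_i$, achieves $(p,\gamma)$-consensus on every directed graph containing a spanning tree, with gains that are a.s. eventually constant.
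\end{theorem}

\begin{proof}
For the first assertion, consider $x_1-x_2$. For the second, generate $u_i$ by $du_i=u_i'dt$. The agent with state $(x_i,u_i)$ and input $u_i'$ has the form \eqref{agent}, and its reduced system is \eqref{agentD}. Apply Theorem \ref{thm-main}.
\end{proof}

\section{Examples}\label{sec5}
Three examples are treated analytically. The first two have $d=1$ and belong to the model of \cite{hou2026}.

\subsection{The case without mean square stabilizability}\label{ex1}
Consider the agent
\[
dz=(z+y)\,dt+\sigma y\,dw,\qquad dy=u\,dt,\qquad\sigma>0,
\]
whose pair $(A,B)$ is controllable. In the reduced system, $v=gz$ gives the exponent $1+g+\frac{p-1}2\sigma^2g^2$. This is the growth rate of $(\E|z|^p)^{1/p}$ for $p>0$, and the a.s. growth rate for $p=0$. If $p\le1$, it tends to $-\infty$ as $g\to-\infty$. By Theorem \ref{thm-main}, fully distributed a.s. consensus is achievable at every rate, however large $\sigma$ is.

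For $p\ge2$, the minimum over $g$ is $-\gamma_p$, where
\[
\gamma_p=\frac1{2(p-1)\sigma^2}-1.
\]
Under any input, It\^o's formula shows that $|e^{\gamma_pt}z|^p$ is a local submartingale. It is a submartingale under the integrability condition of Definition \ref{def-decay}. Hence $(p,\gamma)$-consensus is achievable exactly when $\gamma<\gamma_p$. In particular, for $\sigma^2\ge1/2$ not even a centralized controller achieves $(2,0)$-consensus.

\subsection{The case where constant feedback matrices fail}
Consider the agent with state $(z_1,z_2,y)\in\R^3$ and
\[
dz_1=y\,dt,\qquad dz_2=y\,dw,\qquad dy=u\,dt.
\]
For any constant row $\mathcal K$, there is a nonzero state $\zeta$ with $y=0$ and $\mathcal K\zeta=0$. Place the agents at different multiples of $\zeta$. They remain at rest under every protocol $u_i=\rho_i(t)\mathcal K\xi_i$, whatever the scalar gains $\rho_i$. This covers all protocols of \cite{hou2026}. The obstruction is of the type found by Brockett \cite{brockett1983}.

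Nevertheless, the reduced system is $(1/2,0)$-stabilizable. Apply $v=gz_2$ for a time $S/g^2$. This multiplies $z_2$ by $X_S$ and adds $g^{-1}z_2(0)\int_0^SX_sds$ to $z_1$, where $X_s=e^{\tilde w(s)-s/2}$ and $\tilde w$ is a Brownian motion. Since $\E X_S^{1/2}=e^{-S/8}$, the transition matrix tends to $\operatorname{diag}\{1,0\}$ in $L^{1/2}$ as first $g\to\infty$ and then $S\to\infty$.

Next apply $v=-\epsilon z_1$ for a time $S/\epsilon$. This multiplies $z_1$ by $e^{-S}$. It adds to $z_2$ the starting value of $z_1$ times a centered Gaussian variable of variance at most $\epsilon/2$. The transition matrix tends to $\operatorname{diag}\{0,1\}$ as $\epsilon\to0$ and $S\to\infty$.

The two matrices are independent, so their product $\Phi$ has $\E|\Phi|^{1/2}<1$ for suitable parameters. Periodic repetition stabilizes the reduced system, and Theorem \ref{thm-main} gives fully distributed a.s. consensus.

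\subsection{The case where linear virtual feedback fails}
Let $W^1$ and $W^2$ be Brownian motions in $\R^3$ and $w_7$ a scalar Brownian motion, all independent. With $a=\frac1{84}-\frac1{15}$, consider the reduced system
\begin{equation}\label{ex3}
dz=(a-\sigma^2)z\,dt+\sigma\,z\times dW^1+\sqrt2\,v\,dW^2+(z_2,z_1,v)^\top dw_7,\qquad z\in\R^3,\quad v\in\R.
\end{equation}
The corresponding agent has $v=y$ and $dy=u\,dt$.

\begin{proposition}
Let $\sigma$ be sufficiently large. Under the Lipschitz feedback $v=z_1z_2z_3/|z|^2$, the solutions of \eqref{ex3} tend to zero a.s. Under every feedback $v=G(t)z$ with $G$ deterministic, measurable and locally bounded,
\[
\E\log|z(t)|\ge t/168-1\qquad\text{whenever }|z(0)|=1.
\]
\end{proposition}

\begin{proof}
Under these feedbacks, a nonzero solution never vanishes. Put $s=z/|z|$, $g=v/|z|$, $\chi=s_1s_2s_3$ and $\psi=\frac12(s_1^2+s_2^2)-4s_1^2s_2^2$. By It\^o's formula, the drift of $\log|z|$ is
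\begin{equation}\label{logdrift}
a+\psi-4g\chi+\big(\tfrac32-s_3^2\big)g^2.
\end{equation}
The means of $\psi$, $\chi^2$, $s\chi$ and $ss^\top$ over the sphere are $1/15$, $1/105$, $0$ and $I/3$. The terms of \eqref{ex3} containing $\sigma$ generate $\sigma^2/2$ times the spherical Laplacian. Thus, for a spherical harmonic $f$ of degree $l\ge1$, the drift of $f(s)$ is
\begin{equation}\label{harm}
-\tfrac12\sigma^2l(l+1)f(s)+O(1+g^2).
\end{equation}
Here and below, the constants do not depend on $\sigma$ or on the feedback.

For $g=\chi$, the martingale parts of $\log|z|$ and $f(s)$ have bounded integrands, and are $o(t)$ a.s. By \eqref{harm}, the long-run time averages of $f(s)$ are $O(\sigma^{-2})$. The drift \eqref{logdrift} is at most the polynomial $a+\psi-\frac52\chi^2$, whose mean is $-1/84$. Expanding it in harmonics gives
\[
\limsup_{t\to\infty}t^{-1}\log|z(t)|\le-\tfrac1{84}+M\sigma^{-2}<0\quad\text{a.s.}
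\]

For $g=G(t)s$, put $b(t)=\E g^2$. Let $\eta(t)$ be the sum of $|\E f(s(t))|$ over a fixed basis of harmonics of degrees $1$ to $4$. Then $\eta\le M$, and \eqref{harm} gives
\begin{equation}\label{eta}
\int_0^t\eta\le M\sigma^{-2}\Big(1+t+\int_0^tb\Big).
\end{equation}
The quantities $|\E\psi-1/15|$, $|\E s\chi|$ and $|\E ss^\top-I/3|$ are at most $M_0\eta$ for a constant $M_0$. If $M_0\eta\le1/6$, then $|G|^2\le6b$, and so $|\E g\chi|=|G\,\E s\chi|\le M_0\eta\sqrt{6b}$. Otherwise, $|\E g\chi|\le\sqrt b\le6M_0\eta\sqrt b$. In both cases $4|\E g\chi|\le b/4+M\eta$. The expectation of \eqref{logdrift} is therefore at least $1/84+b/4-M\eta$. Integrating and using \eqref{eta} proves the assertion for large $\sigma$.
\end{proof}

Thus every moment diverges under a linear virtual feedback $v=G(t)z$, and the top Lyapunov exponent is positive if $G$ is periodic. Yet, by Theorem \ref{thm-main}, these agents reach a.s. consensus on every digraph with a spanning tree. A gap between linear and nonlinear control is known for multiplicative \emph{observation} noise \cite{ding2019}; in \eqref{ex3} the state is observed exactly.

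\section{Conclusion}\label{sec6}
For identical linear agents with common state-dependent noise on a fixed digraph with a spanning tree, fully distributed consensus has been reduced to the stabilization of one agent. Given a common clock and distinct initial gains, no exponential rate is lost, either in the a.s. sense or in any moment, and the adaptation a.s. terminates.

The result concerns solvability and rates. The reference law comes from dynamic programming in dimension $n-m$, and no useful bound on its complexity or on the final gains is claimed. It remains open whether the common clock and the distinct initial gains can be avoided, and whether Theorem \ref{thm-D} holds without the exchange of inputs.

\begin{thebibliography}{99}
\bibitem{ren2005} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 5, pp. 655--661, 2005.
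\bibitem{ma2010} C.-Q. Ma and J.-F. Zhang, ``Necessary and sufficient conditions for consensusability of linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 5, pp. 1263--1268, 2010.
\bibitem{li2013} Z. Li, W. Ren, X. Liu, and L. Xie, ``Distributed consensus of linear multi-agent systems with adaptive dynamic protocols,'' \emph{Automatica}, vol. 49, no. 7, pp. 1986--1995, 2013.
\bibitem{li2015} Z. Li, G. Wen, Z. Duan, and W. Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 4, pp. 1152--1157, 2015.
\bibitem{stoorvogel2026} A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.
\bibitem{hou2026} X. Hou, X. Zong, and Y. He, ``Fully distributed consensus control for stochastic multi-agent systems under undirected and directed topologies,'' arXiv:2603.13862, 2026.
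\bibitem{willems1976} J. L. Willems and J. C. Willems, ``Feedback stabilizability for stochastic systems with state and control dependent noise,'' \emph{Automatica}, vol. 12, pp. 277--283, 1976.
\bibitem{rami2000} M. Ait Rami and X. Y. Zhou, ``Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls,'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 6, pp. 1131--1143, 2000.
\bibitem{lu2026} Q. L\"u and Y. Wang, ``A unified Kalman-type classification of controllability for linear stochastic systems,'' arXiv:2610.14975, 2026.
\bibitem{khasminskii2012} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.
\bibitem{mao2007} X. Mao, \emph{Stochastic Differential Equations and Applications}, 2nd ed. Horwood, 2007.
\bibitem{clarke1997} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 10, pp. 1394--1407, 1997.
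\bibitem{moser1964} J. Moser, ``A Harnack inequality for parabolic differential equations,'' \emph{Comm. Pure Appl. Math.}, vol. 17, pp. 101--134, 1964.
\bibitem{itai1990} A. Itai and M. Rodeh, ``Symmetry breaking in distributed networks,'' \emph{Inform. and Comput.}, vol. 88, no. 1, pp. 60--87, 1990.
\bibitem{young1977} K.-K. D. Young, P. V. Kokotovi\'c, and V. I. Utkin, ``A singular perturbation analysis of high-gain feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol. 22, no. 6, pp. 931--938, 1977.
\bibitem{fu1986} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, no. 12, pp. 1097--1103, 1986.
\bibitem{brockett1983} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp. 181--191.
\bibitem{ding2019} J. Ding, Y. Peres, G. Ranade, and A. Zhai, ``When multiplicative noise stymies control,'' \emph{Ann. Appl. Probab.}, vol. 29, no. 4, pp. 1963--1992, 2019.
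\end{thebibliography}

\end{document}
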